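# Kernel Exponential Families without Derivative Features: Optimal Rates for the Lite Estimator

Claude

*Autonomous unpublished manuscript*

Kernel exponential families are fitted by score matching, whose exact solution has one coefficient per sample and per input dimension. The "lite" estimator avoids this cost by expanding the log-density on $m$ ordinary kernel functions. It was introduced in 2015 without a convergence guarantee, and the later theory only covers bases made of kernel derivatives. In this paper, we prove that the lite estimator is consistent and attains the rates of the exact solution. We also determine how many centers it needs: with $n$ samples and smoothness of order $s$, the rate $n^{-1/2}$ is reached with $n^{s/(2s-2)}$ centers and, in the worst case, not with fewer. Under eigenvalue decay, we obtain faster rates than those known for the exact solution, and we show that they are minimax optimal.

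## 1 Introduction

A flexible way to model a density on $\mathbb R^d$ is to take it proportional to $e^{f}q$, with $q$ a base density and $f$ in a reproducing kernel Hilbert space (Canu and Smola, 2006). The normalizing constant is intractable, but score matching (Hyvärinen, 2005) fits $f$ without it. Sriperumbudur et al. (2017) proved convergence rates for this procedure. Since the objective involves $\nabla f$, their estimator solves a linear system of size $nd$, at a cost of $O(n^3d^3)$.

Strathmann et al. (2015) proposed a shortcut, known as the *lite* estimator. It looks for $f$ in the span of $k(z_1,\cdot),\dots,k(z_m,\cdot)$, for centers $z_a$ taken from the data, and costs $O(nm^2d)$. It is used for adaptive Hamiltonian Monte Carlo and underlies deep kernel exponential families (Wenliang et al., 2019).

Sutherland et al. (2018) pointed out that this shortcut had no guarantee. They proved one for a different basis, made of the $md$ partial derivatives of the kernel at the centers, which costs $O(nm^2d^3)$. To our knowledge, the convergence of the lite estimator has remained open. The difficulty is that its basis is built to reproduce function values, while its error is measured on gradients, under a density that has no positive lower bound.

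### 1.1 Contributions

- In Section 3, we prove an interpolation inequality between a function and its derivatives that holds for every positive $C^1$ density, with an explicit constant.
- In Section 4, we show that the lite estimator is consistent, even under misspecification, and that it attains the rates of Sriperumbudur et al. (2017). For the Gaussian kernel, $m$ ordinary features get the same approximation guarantee as $md$ derivative features, up to logarithms.
- In the same section, we improve the rates themselves. For the Matérn kernel of order $s$, the known rate $n^{-1/2}$ becomes $n^{-(2s-2)/(2s+d)}$. For the Gaussian kernel, it becomes $1/n$ up to logarithms. Both statements are for a Gaussian base density.
- In Section 5, we show that our general rates are minimax optimal. Without eigenvalue decay, our number of centers is also necessary, up to at most a logarithm.

### 1.2 Related work

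**Kernel score estimation.** Under a source condition of order $\beta\le 1/2$, the known rate in Fisher divergence is $n^{-(1+2\beta)/(2+2\beta)}$. It holds for the exact solution (Sriperumbudur et al., 2017) and for the derivative basis (Sutherland et al., 2018). Zhou et al. (2020) extended this analysis to other regularizers. These bounds do not use eigenvalue decay. On the torus, Bonis et al. (2026) obtained Sobolev rates for a penalized score matching estimator.

**Low-rank approximation.** Rudi et al. (2015) analyzed Nyström regression by bounding the $L^2$ norm of functions that vanish at the centers. Cabannes et al. (2021), reproduced in Cabannes (2022), transferred this bound to gradients for Laplacian-regularized regression. They assume that the gradient covariance operator is dominated by a power of the ordinary one, and verify it on the torus. We use the same transfer step, with a proven inequality in place of the assumption.

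**Interpolation inequalities.** Bounding a derivative by a lower and a higher one goes back to Landau and Kolmogorov, and doing so by repeated integration by parts is classical. Sampling inequalities (Narcowich et al., 2005) bound the derivatives of a function with scattered zeros, but require the zeros to fill a bounded domain.

## 2 Score matching with kernels

In this section, we define the model, the estimator and the operators used in the analysis.

Let $X,X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$. Let $k$ be a kernel with Hilbert space $(\mathcal H,\|\cdot\|)$, and write $k_x=k(x,\cdot)$. We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|_{L^2}$ the norm of $L^2(p)$. The error of the model $p_f\propto e^fq$ is the Fisher divergence
$$J(f)=\mathbb E\,|\nabla f(X)+\nabla\log q(X)-\nabla\log p(X)|^2 .$$

**Assumption 1 (Regularity).** The functions $p$ and $q$ are positive and $C^1$, and $\nabla\log p$ and $\nabla\log q$ belong to $L^2(p)$. The map $x\mapsto k_x\in\mathcal H$ is $C^2$, with $\|k_x\|\le1$, $\sum_i\|\partial_ik_x\|^2\le b$ and $\mathbb E\|\partial_i^2k_X\|^2<\infty$ for all $i$.

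An integration by parts shows that $J(f)-J(0)$ is the expectation of
$$\hat J(f)=\frac1n\sum_{l=1}^n\big(|\nabla f|^2+2\Delta f+2\nabla\log q\cdot\nabla f\big)(X_l).$$

**Definition 1 (Lite estimator).** Given centers $Z=\{z_1,\dots,z_m\}$ and $\lambda>0$,
$$\hat f=\arg\min_{f\in\mathcal H_Z}\ \hat J(f)+\lambda\|f\|^2,\qquad \mathcal H_Z=\operatorname{span}\{k_z: z\in Z\}.$$
Unless stated otherwise, $Z=\{X_1,\dots,X_m\}$ with $m\le n$.

Computing $\hat f$ amounts to solving an $m\times m$ linear system, which is formed in $O(nm^2d)$ operations.

Define the trace-class operators
$$\Sigma=\mathbb E[k_X\otimes k_X],\qquad C=\sum_{i=1}^d\mathbb E[\partial_ik_X\otimes\partial_ik_X],$$
so that $\langle f,\Sigma f\rangle=\|f\|_{L^2}^2$ and $\langle f,Cf\rangle=\|\nabla f\|_{L^2}^2$. Let $\mathcal Lf=\Delta f+\nabla\log p\cdot\nabla f$, and let $\mathcal Lk_x\in\mathcal H$ represent the linear form $f\mapsto\mathcal Lf(x)$. The variance of score matching is governed by
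$$\mathcal N(\lambda)=\mathbb E\|(C+\lambda)^{-1/2}\mathcal Lk_X\|^2\le\frac\tau\lambda,\qquad \tau=\mathbb E\|\mathcal Lk_X\|^2<\infty .$$

The orthogonal complement of $\mathcal H_Z$ consists of the functions that vanish on $Z$. The usual measure of the quality of the centers is
$$\mu_Z=\sup\{\|h\|_{L^2}^2:\ h\in\mathcal H_Z^\perp,\ \|h\|\le1\}.$$
For $Z=\{X_1,\dots,X_m\}$, with probability at least $1-\delta$ (see Appendix A.2),
$$\mu_Z\le 10\log(16m/\delta)/m. \tag{1}$$

## 3 From function values to derivatives

In this section, we show that a function of $\mathcal H$ with small values also has small gradients.

This fails for general distributions: under a Dirac mass, values say nothing about gradients. What rules out such cases is the integrability of $\nabla\log p$, which score matching requires anyway.

**Lemma 1 (Weighted interpolation).** *Let $p$ be a positive $C^1$ density and $s\ge1$ an integer. Let $f$ have weak derivatives $\partial_i^jf\in L^2(p)$ for $0\le j\le s$. Then*
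$$\|\partial_if\|_{L^2}\le\big(2s\|f\|_{L^2}\big)^{1-1/s}\,T^{1/s},\qquad T=\max_{1\le j\le s}\big\||\partial_i\log p|^{s-j}\,\partial_i^jf\big\|_{L^2}.$$

*Sketch, details in Appendix A.1.* Integration by parts shows that the sequence $j\mapsto\|\partial_i^jf\|_{L^2}$ is nearly log-convex. If its first ratio were large, all the following ones would be, and its last term would exceed $T$. ∎

The lemma suggests the following measure of smoothness.

**Assumption 2 (Smoothness of order $s$).** For an integer $s\ge2$ and a constant $G$, every $f\in\mathcal H$ has weak derivatives $\partial_i^jf\in L^2(p)$ with
$$\big\||\partial_i\log p|^{s-j}\,\partial_i^jf\big\|_{L^2}\le G\|f\|,\qquad 1\le j\le s,\quad 1\le i\le d.$$

**Example 1.** Assumption 1 already implies Assumption 2 with $s=2$. The latter holds at order $s$ when $x\mapsto k_x$ has $s$ bounded derivatives and $\nabla\log p(X)$ has $2s-2$ moments. No higher derivative of $p$ is needed.

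**Lemma 2 (Interpolation in $\mathcal H$).** *Under Assumptions 1 and 2, set $K=4ds^2G^{2/s}$ and $\vartheta=(s-2)/(s-1)$. For $\|f\|\le1$,*
$$\|\nabla f\|_{L^2}^2\le K\|f\|_{L^2}^{2-2/s},\qquad\|\mathcal Lf\|_{L^2}\le2sd\,G^{1-\vartheta}\|\nabla f\|_{L^2}^{\vartheta}.$$

The first inequality controls the error due to the centers. The second controls the variance.

## 4 Statistical analysis

In this section, we give convergence guarantees and specialize them to two usual kernels. Proofs are in Appendices A and C.

### 4.1 Consistency and finite-sample bound

**Theorem 1 (Consistency).** *Under Assumption 1 alone, if $\lambda\to0$ and $\lambda^2m/\log m\to\infty$ with $2\le m\le n$, then $J(\hat f)\to\inf_{\mathcal H}J$ in probability.*

For rates, we use the same condition on the target as Sriperumbudur et al. (2017).

**Assumption 3 (Source condition).** We have $p=p_{f^*}$, where $f^*=C^\beta h$ for some $\beta\in[0,1/2]$ and $\|h\|\le B$.

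For $\beta=0$, this only asks that $f^*\in\mathcal H$.

**Theorem 2 (Finite-sample bound).** *Under Assumptions 1 to 3, let $\delta\in(0,1/2)$ and $\lambda\ge10b\log(16n/\delta)/n$. With probability at least $1-2\delta$, for all finite sets $Z$ simultaneously,*
$$J(\hat f)\le\frac{16}{\delta}\Big(B^2\big(\lambda+K\mu_Z^{1-1/s}\big)^{1+2\beta}+\frac{\mathcal N(\lambda)}n\Big).$$

The centers enter only through $\mu_Z$, which involves no derivative. Any rule for choosing centers that controls $\mu_Z$ in kernel regression therefore comes with a guarantee for score matching.

### 4.2 Convergence rates

**Assumption 4 (Capacity condition).** The eigenvalues of $\Sigma$ satisfy $\sigma_j\le c_\gamma j^{-1/\gamma}$ for some $\gamma\in(0,1]$.

This always holds with $\gamma=c_\gamma=1$, since $\operatorname{Tr}\Sigma\le1$. Define
$$\zeta=\min\Big\{1,\frac{1+s\gamma}{s-1}\Big\},\qquad\rho_n=n^{-\frac1{1+2\beta+\zeta}},\qquad m_*=\rho_n^{-\frac s{s-1}} .$$
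We have $m_*\le n$, and $m_*$ is polynomially smaller than $n$ unless $s=2$ and $\beta=0$.

**Theorem 3 (Convergence rates).** *Under Assumptions 1 to 4, take $\lambda=\rho_n$. Suppose that $m\ge m_*\log n$, or only that $m\ge m_*$ when $\beta=0$. Then*
$$J(\hat f)=O_P\Big(n^{-\frac{1+2\beta}{1+2\beta+\zeta}}\Big),$$
*with constants that depend only on $d,s,\gamma,\beta,b,\tau,G,B$ and $c_\gamma$.*

Taking $s=2$ and $\gamma=1$ adds nothing to Assumptions 1 and 3, and gives $\zeta=1$. The lite estimator with $m=n$ thus has exactly the rate known for the exact solution. When $s\gamma<s-2$, Theorem 3 gives a strictly faster rate.

**Remark 1 (Other bases).** The proof applies to any closed subspace of $\mathcal H$. The rates of Theorem 3 therefore also hold for the exact solution, and for the derivative basis with $m\ge\rho_n^{-1}\log n$ (see Appendix A.4).

**Remark 2 (Penalty on the coefficients).** Implementations often add $\lambda|\alpha|^2$ to the objective, where $f=\sum_a\alpha_ak_{z_a}$. For $\beta=0$, Theorem 3 remains true with this penalty (see Appendix A.5).

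### 4.3 Application to usual kernels

**Corollary 1 (Matérn kernel).** *Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^d)$ with the Matérn kernel, for an integer $s>2+d/2$. Let $q$ be standard Gaussian and $p=p_{f^*}$. With $\lambda=n^{-(2s-2)/(2s+d)}$ and $m\ge n^{2s/(2s+d)}$, uniformly over $\|f^*\|\le B$,*
$$J(\hat f)=O_P\big(n^{-\frac{2s-2}{2s+d}}\big).$$
*No estimator has a faster rate uniformly over this ball.*

**Corollary 2 (Gaussian kernel).** *Let $k(x,x')=e^{-|x-x'|^2/2}$ and $m\ge3$. Suppose that Assumption 1 holds, and that $(\mathbb E|\partial_i\log p(X)|^r)^{1/r}\le S\sqrt r$ for some $S\ge1$, all $i$ and all $r\ge2$. Then Assumption 2 holds with $s=\lceil\log m\rceil$, and with probability at least $1-\delta$,*
$$K\mu_Z^{1-1/s}\le c\,S^2\log^3(m)\,\frac{d\log(16m/\delta)}m$$
*for a universal constant $c$. If $q$ is standard Gaussian and $p=p_{f^*}$ with $f^*\in\mathcal H$, the moment condition holds, and $\lambda=20d\log(n)/n$ gives*
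$$J(\hat f)=O_P\Big(\frac{\log^{d+3}n}n+\frac{\log^4m}m\Big).$$

For the derivative basis, the counterpart of the first bound is $10d\log(16m/\delta)/m$. The two bounds have the same dependence on $d$, while the lite estimator has $d$ times fewer coefficients and is $d^2$ times cheaper to compute.

## 5 Optimality

In this section, we give lower bounds on the error and on the number of centers. Proofs are in Appendix B.

Let $\mathcal P(s,\gamma,\beta)$ be the class of problems $(k,q,p)$ in dimension one that satisfy Assumptions 1 to 4, with $B=1$ and with $b,\tau,G,c_\gamma$ bounded by a large enough constant depending only on $s$. Theorem 3 holds uniformly over this class. Estimators are allowed to know $k$ and $q$. The error of an arbitrary estimator of $\nabla\log p$ is its squared $L^2(p)$ distance to $\nabla\log p$.

**Theorem 4 (Minimax optimality).** *There is $c>0$ such that, for every $n$ and every estimator, some problem in $\mathcal P(s,\gamma,\beta)$ makes the error at least $c\,n^{-(1+2\beta)/(1+2\beta+\zeta)}$ with probability at least $1/8$.*

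The next result concerns $\gamma=1$, which is the setting of earlier work.

**Theorem 5 (Necessary number of centers).** *Let $\gamma=1$.*

*(i) There is $c>0$ such that, for every $m$, some problem in $\mathcal P(s,1,\beta)$ satisfies, with probability at least $3/4$,*
$$\inf_{f\in\mathcal H_Z}J(f)\ge c\,m^{-(1+2\beta)\frac{2s-2}{2s-1}}.$$

*(ii) Let $m=m(n)$ and $\lambda=\lambda(n)$ be any sequences for which $J(\hat f)=O_P(\rho_n^{1+2\beta})$ uniformly over $\mathcal P(s,1,\beta)$. Then $\liminf_n m/m_*>0$.*

*Sketch.* The kernel has one feature $\omega^{-s}\sin(\omega x)$, whose gradient is much larger than its values. It also has of order $m$ slowly varying features that behave like random signs at the centers. A combination of $m$ kernel functions cannot reproduce the first feature without large coefficients on the others. These coefficients add to the error, which gives (i). They also add to the penalty, which gives (ii) once small values of $\lambda$ are excluded by a variance bound. ∎

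For $s=2$ and $\beta=0$, the rate $n^{-1/2}$ thus requires a constant fraction of the sample to be used as centers, whereas the derivative basis needs only $\sqrt n\log n$ of them. This gap closes as $s$ grows.

## 6 Conclusion

We have shown that score matching in kernel exponential families attains minimax rates without derivative features. The price is read in the number of centers, through the exponent $s/(s-1)$, and it is only logarithmic for the Gaussian kernel.

Three questions remain. The number of centers in Theorem 3 is shown to be necessary only for $\gamma=1$, and only up to a logarithm when $\beta>0$. The lower bounds of Section 5 are worst-case over kernels, and Corollary 1 is our only lower bound for a fixed kernel. Finally, we do not cover kernels that are learned from the same data.

---

# Appendix

## A Upper bounds

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Assume $T<\infty$. Write $\partial=\partial_i$, $\ell=\partial\log p$ and $a_j=\|\partial^jf\|_{L^2}$. Fix $R>0$ and $1\le j\le s-1$. Pointwise, $|\ell|\le R+R^{j+1-s}|\ell|^{s-j}$, so that
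$$\|\ell\,\partial^jf\|_{L^2}\le Ra_j+R^{j+1-s}T .$$

The function $u=(\partial^{j-1}f)(\partial^jf)\,p$ is locally absolutely continuous on almost every line parallel to the $i$-th axis. By Cauchy–Schwarz, $u$ and $\partial u$ are Lebesgue integrable, hence $\int\partial u=0$. This reads $a_j^2=-\mathbb E[\partial^{j-1}f\,(\partial^{j+1}f+\ell\,\partial^jf)]$, and gives
$$a_j^2\le a_{j-1}\big(a_{j+1}+Ra_j+R^{j+1-s}T\big). \tag{2}$$

Suppose that $a_1>\max\{2sRa_0,\,R^{1-s}T\}$. We show by induction that, for $1\le j\le s$,
$$a_j\ge2(s-j+1)R\,a_{j-1}\qquad\text{and}\qquad a_j>R^{j-s}T .$$
The case $j=1$ is our supposition. If both inequalities hold for some $j\le s-1$, then $a_j>0$, and (2) yields
$$a_j^2\le\frac{a_j}{2(s-j+1)R}\,(a_{j+1}+2Ra_j).$$
Hence $a_{j+1}\ge2(s-j)Ra_j>R^{j+1-s}T$, which completes the induction.

For $j=s$ we get $a_s>T$, contradicting the definition of $T$. Therefore $a_1\le\max\{2sRa_0,R^{1-s}T\}$ for every $R>0$. Take $R^s=T/(2sa_0)$, or a limit if $a_0$ or $T$ vanishes. ∎

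**Lemma 2.** The first inequality is Lemma 1, squared and summed over $i$. For the second, Lemma 1 applied to $\partial_if$ at order $s-1$ gives
$$\|\partial_i^2f\|_{L^2}\le\big(2(s-1)\|\partial_if\|_{L^2}\big)^\vartheta G^{1-\vartheta}.$$
Since $1-\vartheta=1/(s-1)$, Hölder's inequality gives $\|\partial_i\log p\;\partial_if\|_{L^2}\le\|\partial_if\|_{L^2}^\vartheta G^{1-\vartheta}$. Add the two bounds and sum over $i$. ∎

### A.2 Operator concentration

We use the following form of Bernstein's inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_l$ be independent centered symmetric matrices with $Y_l\preceq L$ and $\sum_l\mathbb EY_l^2\preceq V$, and set $v=\|V\|_{\rm op}$. For $t\ge\sqrt v+L/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_lY_l\big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

**Lemma 3.** *Let $A_1,\dots,A_n$ be i.i.d. positive operators on $\mathcal H$ with trace at most $b$, mean $A$ and average $\hat A$. If $\delta\in(0,1)$ and $\lambda\ge10b\log(16n/\delta)/n$, then with probability at least $1-\delta$,*
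$$\tfrac12(A+\lambda)\preceq\hat A+\lambda\preceq2(A+\lambda).$$

*Proof.* Assume first that $\mathcal H$ has finite dimension. Let $u=n\lambda/b$, so that $u\ge27$. Set $W_l=(A+\lambda)^{-1/2}A_l(A+\lambda)^{-1/2}$, which satisfies $0\preceq W_l\preceq b/\lambda$.

For either sign, $Y_l=\pm(W_l-\mathbb EW_l)/n$ satisfies $Y_l\preceq1/u$ and $\sum_l\mathbb EY_l^2\preceq\mathbb EW_1/u$. Let $uV$ be the matrix $\mathbb EW_1$ with its largest eigenvalue raised to one. Then $v=1/u$ and $\operatorname{Tr}V/v\le1+b/\lambda\le2n$. With $t=1/2$, the two failure probabilities sum to at most $16ne^{-3u/28}\le\delta$.

In general, $\mathcal H$ is separable. Apply the result to compressions on increasing finite-dimensional subspaces with dense union. The corresponding events decrease to the desired one. ∎

To obtain (1), apply Lemma 3 to $k_{X_a}\otimes k_{X_a}$ for $a\le m$, at level $t=10\log(16m/\delta)/m$. If $h$ vanishes on $Z$, we get $\|h\|_{L^2}^2+t\|h\|^2\le2t\|h\|^2$.

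### A.3 Error decomposition

Let $C_x=\sum_i\partial_ik_x\otimes\partial_ik_x$ and $\xi_x=\sum_i(\partial_i^2k_x+\partial_i\log q(x)\,\partial_ik_x)$. Denote by $\hat C$ and $\hat\xi$ their empirical means, and set $\xi=\mathbb E\xi_X$. Then
$$\hat J(f)=\langle f,\hat Cf\rangle+2\langle\hat\xi,f\rangle,\qquad J(f)=\langle f,Cf\rangle+2\langle\xi,f\rangle+J(0).$$
The regularized minimizers over $\mathcal H$ are $\tilde f=-(\hat C+\lambda)^{-1}\hat\xi$ and $f_\lambda=-(C+\lambda)^{-1}\xi$. Note that $J(f_\lambda)\le J(0)$.

Write $\|f\|_\lambda^2=\langle f,(C+\lambda)f\rangle$ and $\|f\|_{n,\lambda}^2=\langle f,(\hat C+\lambda)f\rangle$. The objective of Definition 1 equals $\|f-\tilde f\|_{n,\lambda}^2$ up to a constant. Hence $\hat f=\Pi\tilde f$, where $\Pi$ is the projection on $\mathcal H_Z$ that is orthogonal for $\|\cdot\|_{n,\lambda}$.

**Lemma 4.** *Under Assumption 1, let $\delta$ and $\lambda$ be as in Theorem 2, and set*
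$$\mathcal E=\frac{\mathcal N(\lambda)+bJ(f_\lambda)/\lambda}{n\delta}.$$
*With probability at least $1-2\delta$, we have $\frac12\|\cdot\|_\lambda^2\le\|\cdot\|_{n,\lambda}^2\le2\|\cdot\|_\lambda^2$ and $\|\tilde f-f_\lambda\|_{n,\lambda}^2\le4\mathcal E$. On this event, for every $Z$,*
$$\|\hat f-f_\lambda\|_\lambda^2\le8\mathcal E+4\inf_{g\in\mathcal H_Z}\|g-f_\lambda\|_\lambda^2 . \tag{3}$$

*Proof.* The comparison of norms is Lemma 3. Let $\eta_x=C_xf_\lambda+\xi_x$, with empirical mean $\hat\eta$. Since $\mathbb E\eta_X=-\lambda f_\lambda$, we have $\tilde f-f_\lambda=-(\hat C+\lambda)^{-1}(\hat\eta-\mathbb E\eta_X)$. Therefore
$$\|\tilde f-f_\lambda\|_{n,\lambda}^2\le2\|(C+\lambda)^{-1/2}(\hat\eta-\mathbb E\eta_X)\|^2 .$$
Moreover,
$$\eta_x=\mathcal Lk_x+\sum_i\big(\partial_if_\lambda+\partial_i\log q-\partial_i\log p\big)(x)\,\partial_ik_x ,$$
so that $\mathbb E\|(C+\lambda)^{-1/2}\eta_X\|^2\le2\mathcal N(\lambda)+2bJ(f_\lambda)/\lambda$. Markov's inequality gives the second claim. Finally, by Pythagoras,
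$$\|\hat f-f_\lambda\|_{n,\lambda}^2=\|\Pi(\tilde f-f_\lambda)\|_{n,\lambda}^2+\inf_{g\in\mathcal H_Z}\|g-f_\lambda\|_{n,\lambda}^2,$$
and (3) follows from the comparison of norms. ∎

### A.4 Proofs of Theorems 1 and 2

Let $Q$ be the orthogonal projection of $\mathcal H$ on $\mathcal H_Z^\perp$, and
$$\varepsilon=\sup\{\|\nabla g\|_{L^2}^2:\ g\in\mathcal H_Z^\perp,\ \|g\|\le1\}.$$
Lemma 2 gives $\varepsilon\le K\mu_Z^{1-1/s}$. Choosing $g=f_\lambda-Qf_\lambda$ gives
$$\inf_{g\in\mathcal H_Z}\|g-f_\lambda\|_\lambda^2\le(\varepsilon+\lambda)\|Qf_\lambda\|^2. \tag{4}$$

**Theorem 1.** Fix $\delta$ and take $s=2$. By (1), for large $n$, we have $\varepsilon\le\lambda$ with probability at least $1-\delta$. Since eventually $\lambda\ge n^{-1/2}$, Lemma 4 applies, and $\mathcal E\le(\tau+bJ(0))/(n\lambda\delta)\to0$.

As $\lambda\to0$, the value $J(f_\lambda)+\lambda\|f_\lambda\|^2=\min_f\{J(f)+\lambda\|f\|^2\}$ tends to $\inf J$. Hence $J(f_\lambda)\to\inf J$ and $\lambda\|f_\lambda\|^2\to0$. By (3) and (4), $\|\hat f-f_\lambda\|_\lambda\to0$ in probability. We conclude with
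$$J(\hat f)^{1/2}\le J(f_\lambda)^{1/2}+\|\hat f-f_\lambda\|_\lambda. \tag{5}$$
∎

**Theorem 2.** Under Assumption 3, $J(f)=\|C^{1/2}(f-f^*)\|^2$. Thus $f_\lambda=C^\beta h_\lambda$, with $h_\lambda=C(C+\lambda)^{-1}h$ of norm at most $B$, and
$$J(f_\lambda)\le B^2\sup_{c\ge0}\frac{\lambda^2c^{1+2\beta}}{(c+\lambda)^2}\le B^2\lambda^{1+2\beta}.$$

For a unit vector $g\in\mathcal H_Z^\perp$, Jensen's inequality gives $\|C^\beta g\|^2\le\langle g,Cg\rangle^{2\beta}\le\varepsilon^{2\beta}$. It follows that $\|Qf_\lambda\|\le B\varepsilon^\beta$. Combining (3), (4), (5) and $b/(n\lambda)\le1/27$, we obtain
$$J(\hat f)\le\Big(2+\frac1\delta\Big)B^2\lambda^{1+2\beta}+8B^2(\lambda+\varepsilon)^{1+2\beta}+\frac{16\mathcal N(\lambda)}{n\delta},$$
which implies the theorem. ∎

The last bound holds for any closed subspace in place of $\mathcal H_Z$, with the corresponding $\varepsilon$. For the whole space, $\varepsilon=0$. For the derivative basis, Lemma 3 applied to $(C_{X_a})_{a\le m}$ gives $\varepsilon\le10b\log(16m/\delta)/m$ with probability at least $1-\delta$. Together with the variance bound below, this proves Remark 1.

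### A.5 Proof of Theorem 3

Here $\lesssim$ hides constants that depend on the parameters listed in the theorem.

**Control of the variance.** We claim that $\mathcal N(\lambda)\lesssim\lambda^{-\zeta}$ for $\lambda\le1$. If $\zeta=1$, this follows from $\mathcal N(\lambda)\le\tau/\lambda$. Otherwise, $\gamma'=s\gamma/(s-1)$ satisfies $\gamma'<\vartheta$.

Let $(c_j,e_j)$ be the eigenpairs of $C$ with $c_j>0$, in decreasing order. Functions in the kernel of $C$ are constant, so $\mathcal L$ vanishes on them. Apply Lemma 2 on the orthogonal complement of the first $j-1$ eigenvectors of $\Sigma$. By the Courant–Fischer principle,
$$c_j\le K\sigma_j^{1-1/s}. \tag{6}$$
The second part of Lemma 2 then gives
$$\mathcal N(\lambda)=\sum_j\frac{\|\mathcal Le_j\|_{L^2}^2}{c_j+\lambda}\le(2sd)^2G^{\frac2{s-1}}\sum_j\min\Big\{\lambda^{\vartheta-1},\frac{c_j^\vartheta}\lambda\Big\}. \tag{7}$$

By (6), $c_j\lesssim j^{-1/\gamma'}$. Use the first term of the minimum for $j\le\lceil\lambda^{-\gamma'}\rceil$ and the second one beyond. Since $\vartheta/\gamma'>1$, both parts are $\lesssim\lambda^{\vartheta-1-\gamma'}=\lambda^{-\zeta}$. This proves the claim, and $\mathcal N(\rho_n)/n\lesssim\rho_n^{1+2\beta}$.

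**The case $m\ge m_*\log n$.** By (1), $\mu_Z^{1-1/s}=O_P(\rho_n)$. Since $\zeta>0$, the condition on $\lambda$ in Theorem 2 holds for large $n$, and the result follows.

**The case $\beta=0$ and $m\ge m_*$.** We replace (4) with the classical analysis of the Widrow–Hoff rule (Cesa-Bianchi et al., 1996). Set
$$r_0=f_\lambda,\qquad r_a=r_{a-1}-r_{a-1}(X_a)\,k_{X_a}.$$
Since $\|k_x\|\le1$, we have $\|r_a\|^2\le\|r_{a-1}\|^2-r_{a-1}(X_a)^2$. Hence $\|r_a\|\le B$ and $\sum_{a\le m}r_{a-1}(X_a)^2\le B^2$.

As $X_a$ is independent of $r_{a-1}$, we get $\mathbb E\sum_{a<m}\|r_a\|_{L^2}^2\le B^2$. With probability at least $1-\delta$, some $a<m$ therefore satisfies $\|r_a\|_{L^2}^2\le B^2/(m\delta)$. The function $g=f_\lambda-r_a$ belongs to $\mathcal H_Z$, and Lemma 2 gives
$$\|g-f_\lambda\|_\lambda^2\le B^2\big(K(m\delta)^{-(1-1/s)}+\lambda\big)\lesssim\rho_n/\delta .$$
We conclude with (3) and (5). ∎

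For Remark 2, the coefficients of this $g$ satisfy $|\alpha|^2\le B^2$. The estimator with the additional penalty thus satisfies $\|\hat f-\tilde f\|_{n,\lambda}^2\le\|g-\tilde f\|_{n,\lambda}^2+\lambda B^2$. Lemma 4 and the triangle inequality give the same rate.

## B Lower bounds

In this appendix, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$.

### B.1 Reduction to testing

The following is a standard use of Assouad's method (Tsybakov, 2009).

**Lemma 5.** *Let $q$ be a positive $C^1$ probability density. Let $\phi_1,\dots,\phi_M$ be $C^1$ functions with disjoint supports, such that*
$$|\phi_j|\le1,\qquad\int\phi_j^2\,q\le\frac1{30n},\qquad\int|\nabla\phi_j|^2q\ge\kappa .$$
*For $v\in\{\pm1\}^M$, let $f_v=\sum_jv_j\phi_j$. For every estimator, there is $v$ such that, when $p=p_{f_v}$, the error is at least $M\kappa/(8e^2)$ with probability at least $1/8$.*

*Proof.* When $|f|\le1$, the ratio $p_f/q$ lies in $[e^{-2},e^2]$. If $v$ and $v'$ differ only at $j$, Taylor's formula for the log-partition function gives
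$$\mathrm{KL}(p_{f_v}\|p_{f_{v'}})=\int_0^1(1-t)\operatorname{Var}_{p_{(1-t)f_v+tf_{v'}}}(2\phi_j)\,dt\le2e^2\int\phi_j^2\,q\le\frac1{2n}.$$
By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. For uniform $v$, any guess of $v$ thus has at least $M/4$ wrong signs in expectation. It has at least $M/8$ wrong signs with probability at least $1/8$.

Given an estimator, guess the sign $v_j$ for which $\nabla\log q+v_j\nabla\phi_j$ is closest to it in $L^2(q)$ on the support of $\phi_j$. By the triangle inequality, each wrong sign contributes at least $e^{-2}\kappa$ to the error. ∎

### B.2 Periodic problems

Given an integer $M$, let $q_M$ be the density of $U+W$, with $U$ uniform on $[0,M]$ and $W$ an independent standard Gaussian. Let $j(x)=\lfloor x\rfloor\bmod M$.

The variable $(U+W)\bmod M$ is uniform and independent of $W$. Moreover, $(\log q_M)'(x)=-\mathbb E[W\mid U+W=x]$. By Jensen's inequality, for $r\ge1$ and every $j$,
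$$\int_{\{j(x)=j\}}|(\log q_M)'|^r\,q_M\le\frac{\mathbb E|W|^r}M. \tag{8}$$

Fix a smooth nonzero $1$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near the integers. For $\omega\in\{2\pi,4\pi,\dots\}$, let $\chi_\omega(x)=\chi(x)\sin(\omega x)$. Then
$$|\chi_\omega^{(l)}|\lesssim\omega^l\quad(l\le s),\qquad\int_0^1(\chi_\omega')^2\asymp\omega^2 .$$
The second relation holds because the ratio of its two sides is positive and has a positive limit.

All the kernels below have the form $k(x,x')=\Phi(x)\cdot\Phi(x')$, with $\Phi$ an $M$-periodic map whose coordinates are linearly independent. These coordinates form an orthonormal basis of $\mathcal H$. We always take $q=q_M$ and $|f^*|\le1$, so that $p/q\in[e^{-2},e^2]$.

### B.3 Proof of Theorem 4

Let $\nu=\min\{s\gamma,s-2\}$, so that $(s-1)\zeta=1+\nu$. Let $\omega$ be the smallest positive multiple of $2\pi$ with $\omega^{2-2s}\le\rho_n$, and let $M=\lfloor\omega^{2\nu}\rfloor$. Take as features
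$$\psi_j(x)=\sqrt M\,\omega^{-s}\chi_\omega(x)\mathbf 1_{j(x)=j},\qquad0\le j<M.$$
Set $\phi_j=A\psi_j$, where $A^2=A_0^2M^{-1}\omega^{-4\beta(s-1)}$ for a small constant $A_0\le1$. We check that each target $f_v$ defines a problem of the class.

- *Assumption 1.* Since $\nu\le s-2$, we have $|\Phi|\le1$ and $|\Phi'|,|\Phi''|\lesssim1$. Also $|f_v|\le1$ and $|f_v'|\lesssim1$. With (8), this gives $b,\tau\lesssim1$.
- *Assumption 2.* For $l\le s$, we have $|\psi_j^{(l)}|\lesssim\sqrt M$. By (8), $\mathbb E[|(\log p)'(X)|^{2(s-l)}\mathbf 1_{j(X)=j}]\lesssim1/M$. As the supports are disjoint, $G\lesssim1$.
- *Assumption 3.* The operator $C$ is diagonal with entries $\asymp\omega^{2-2s}$. Thus $\|C^{-\beta}f_v\|^2\lesssim MA^2\omega^{4\beta(s-1)}=A_0^2$, and we can take $B=1$.
- *Assumption 4.* The operator $\Sigma$ is diagonal with $M$ entries, each $\lesssim\omega^{-2s}\le M^{-1/\gamma}$.

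Next, $2\nu+2s+4\beta(s-1)=(2s-2)(1+2\beta+\zeta)$ and $M\ge\omega^{2\nu}/2$. Hence
$$\int\phi_j^2\,q\le A^2\omega^{-2s}\le2A_0^2\rho_n^{1+2\beta+\zeta}=2A_0^2/n .$$
For small $A_0$, Lemma 5 applies with $M\kappa\asymp MA^2\omega^{2-2s}\asymp\rho_n^{1+2\beta}$. ∎

### B.4 Proof of Theorem 5

**Construction.** A $D\times m$ matrix of independent uniform signs has smallest singular value at least $\sqrt D-c(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$, for a universal $c$ (Vershynin, 2018, Theorem 4.6.1). Fix a universal integer $D_0$ such that, for $D=D_0m$, this singular value is at least $\sqrt D/2$ with probability at least $3/4$.

Let $M=2^D$, and let $u_0,\dots,u_{M-1}$ enumerate $\{\pm D^{-1/2}\}^D$. For a frequency $\omega$ to be chosen, set
$$\Phi(x)=2^{-1/2}\big(\omega^{-s}\chi_\omega(x),\ \chi(x)\,u_{j(x)}\big)\in\mathbb R\times\mathbb R^D .$$
We identify $f\in\mathcal H$ with its coordinates $(t,w)$. The target is $f^*=(t^*,0)$, with $t^*=t_0\,\omega^{(2-2s)\beta}$ for a small constant $t_0\le1$.

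Since $f^*$ is $1$-periodic, $j(X)$ is uniform and independent of the fractional part of $X$. The vector $u_{j(X)}$ is centered with covariance $I/D$. Therefore $C=\operatorname{diag}(c_1,c_2I)$, and
$$J(t,w)=c_1(t-t^*)^2+c_2|w|^2,\qquad c_1\asymp\omega^{2-2s},\quad c_2\asymp1/m. \tag{9}$$
Assumption 3 holds with $B=1$ for small $t_0$. The derivatives of $\Phi$ up to order $s$ are $\lesssim1$, so Assumptions 1 and 2 follow from (8). The problem thus belongs to $\mathcal P(s,1,\beta)$.

An element of $\mathcal H_Z$ has the form $(t,w)=\sum_a\alpha_a\big(\omega^{-s}\sin(\omega X_a),\,u_{j(X_a)}\big)$. Hence $|t|\le\omega^{-s}\sqrt m\,|\alpha|$. With probability at least $3/4$, we also have $|w|\ge|\alpha|/2$ for all $\alpha$, and then
$$t^2\le4m\,\omega^{-2s}|w|^2\qquad\text{for all }(t,w)\in\mathcal H_Z. \tag{10}$$

**Proof of (i).** Let $\omega$ be the smallest positive multiple of $2\pi$ with $\omega^{2s-1}\ge m$. By (10), $c_2|w|^2\gtrsim\omega^{2s}t^2/m^2\ge\omega^{2-2s}t^2$. By (9), every element of $\mathcal H_Z$ satisfies
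$$J\gtrsim\omega^{2-2s}\big((t-t^*)^2+t^2\big)\gtrsim\omega^{(2-2s)(1+2\beta)}\asymp m^{-(1+2\beta)\frac{2s-2}{2s-1}}.$$

**Proof of (ii).** Here $\rho_n=n^{-1/(2+2\beta)}$. By (i), the hypothesis forces $m$ to be at least a constant times $\rho_n^{-(2s-1)/(2s-2)}$ for large $n$.

*Step 1: $\liminf\lambda/\rho_n>0$.* Suppose that $\lambda/\rho_n\to0$ along a subsequence. Fix $L\ge1$ and let $M=\lceil L/\rho_n\rceil$, so that eventually $\lambda\le1/M$. Consider the problem with features $\chi(x)\mathbf 1_{j(x)=j}$ for $0\le j<M$, and $f^*=0$. It belongs to the class, and $C=c_3I$ with $c_3\asymp1/M$.

Since $m/(M\log M)\to\infty$, with probability tending to one every feature is nonzero at some center. Then $\mathcal H_Z=\mathcal H$ and $\hat f=-(\hat C+\lambda)^{-1}\hat\xi$. Lemma 3 at level $1/M$ shows that $\|\hat C+\lambda\|_{\rm op}\lesssim1/M$ with probability tending to one. On these events,
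$$J(\hat f)=c_3\|\hat f\|^2\gtrsim M\|\hat\xi\|^2 .$$

The vector $\hat\xi$ is the average of $n$ independent copies of the centered vector $\mathcal L\Phi(X)$. By (8), $\mathbb E|\mathcal L\Phi|^4\lesssim1$. An integration by parts gives
$$1\asymp\mathbb E|\Phi'|^2=-\mathbb E[\Phi\cdot\mathcal L\Phi]\le(\mathbb E|\mathcal L\Phi|^2)^{1/2}.$$
Thus $\mathbb E\|\hat\xi\|^2\gtrsim1/n$, while $\mathbb E\|\hat\xi\|^4\le3\,\mathbb E|\mathcal L\Phi|^4/n^2\lesssim1/n^2$.

By the Paley–Zygmund inequality, $J(\hat f)\gtrsim M/n\ge L\rho_n^{1+2\beta}$ with a probability that, for large $n$, is bounded below independently of $L$. Since $L$ is arbitrary, this contradicts the hypothesis.

*Step 2: $\liminf m/m_*>0$.* Suppose that $m/m_*\to0$ along a subsequence. Fix $L\ge1$, and use the construction (9) with $\omega^{2-2s}\asymp L\rho_n$. By Step 1, Lemma 4 applies with $\delta=1/8$ for large $n$. With probability at least $1/2$, its conclusion and (10) both hold.

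Write $\hat f=(t,w)$. Since $\hat f$ is a projection of $\tilde f$, and $\|f_\lambda\|_\lambda^2\le c_1(t^*)^2$,
$$\lambda|w|^2\le\|\hat f\|_{n,\lambda}^2\le\|\tilde f\|_{n,\lambda}^2\le4\|f_\lambda\|_\lambda^2+8\mathcal E\lesssim c_1(t^*)^2+\frac1{n\lambda}.$$
For fixed $L$, Step 1 then gives $|w|^2=O(\rho_n^{2\beta})$. By (10),
$$t^2=O\big((m/m_*)\,\rho_n^{2\beta}\big)=o\big((t^*)^2\big).$$
By (9), $J(\hat f)\ge c_1(t^*)^2/4\gtrsim(L\rho_n)^{1+2\beta}$ for large $n$. Since $L$ is arbitrary, this contradicts the hypothesis. ∎

## C Usual kernels

### C.1 Proof of Corollary 1

Constants here depend on $d$, $s$ and $B$. Since $s>2+d/2$, the map $x\mapsto k_x$ is $C^2$ with bounded derivatives. The functions $f^*$ and $\nabla f^*$ are bounded, so $p\lesssim q$ and $|\nabla\log p|^rp$ is bounded for every $r$. This gives Assumption 1, and Assumption 2 at order $s$.

We now check Assumption 4 with $\gamma=d/(2s)$. Let $p_z$ be the supremum of $p$ on the cube $z+[0,1]^d$, for $z\in\mathbb Z^d$, and fix $t>0$. Split each cube with $p_z>t$ into subcubes of side $1/\lceil(p_z/t)^{1/(2s)}\rceil$. Require $f$ to be Lebesgue-orthogonal to the polynomials of degree less than $s$ on every subcube.

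These are $\lesssim\sum_z(p_z/t)^{d/(2s)}\lesssim t^{-d/(2s)}$ linear constraints. Under them, the Poincaré inequality of order $s$ on each subcube, together with $p\le t$ on the other cubes, gives $\|f\|_{L^2}^2\lesssim t\|f\|^2$. By the Courant–Fischer principle, $\sigma_j\lesssim j^{-2s/d}$. Theorem 3 applies with $\beta=0$ and $\zeta=(d+2)/(2s-2)$, which gives the upper bound.

For the lower bound, let $h=1/\lceil n^{1/(2s+d)}\rceil$, and split $[0,1]^d$ into $M=h^{-d}$ cubes with corners $x_j$. Let $\phi_j(x)=A_0h^s\phi((x-x_j)/h)$, with $\phi$ smooth, nonzero and compactly supported in $(0,1)^d$. For small $A_0$, we have $\|f_v\|\le B$, $|\phi_j|\le1$ and $\int\phi_j^2\,q\le1/(30n)$. Lemma 5 applies with $M\kappa\asymp h^{2s-2}$. ∎

### C.2 Proof of Corollary 2

We have $\|\partial_i^jk_x\|^2=(2j-1)!!\le(2j)^j$, and in particular $b=d$. For every $s$, Assumption 2 therefore holds with $G=(S\sqrt{2s})^s$, that is, with $K=8ds^3S^2$.

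Let $t\ge1/m$ be the right-hand side of (1), and take $s=\lceil\log m\rceil$. Then $\mu_Z^{1-1/s}\le t\,m^{1/s}\le et$, which proves the first claim.

Now let $q$ be standard Gaussian and $\|f^*\|\le B$. Then $p\le e^{2B}q$ and $|\partial_i\log p(x)|\le|x_i|+B$, so the moment condition holds. Under $q$, the eigenvalues of $\Sigma$ are products of $d$ terms of a geometric sequence (Rasmussen and Williams, 2006, Section 4.3.1). Under $p$, they therefore satisfy $\sigma_j\le a\exp(-j^{1/d}/a)$ for some $a=a(d,B)$.

Apply (6) and (7) with $s=\lceil\log(1/\lambda)\rceil+2$, for $\lambda<1$. Then $\lambda^{\vartheta-1}\le e$, $G^{2/(s-1)}=O(s)$ and $c_j^\vartheta\le K\sigma_j^{1/4}$. Split the sum in (7) at $j=(a'\log(1/\lambda))^d$, with $a'$ a large enough constant. This gives $\mathcal N(\lambda)=O(\log^{d+3}(1/\lambda))$. The quantity $\mathcal N(\lambda)$ does not depend on $s$, so Theorem 2 with $\beta=0$ and the first claim conclude the proof. ∎
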